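\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HeM}{\hat{H}_{M}}
\newcommand{\Hl}{\underline{H}}
\newcommand{\Hu}{\overline{H}}
\newcommand{\Eap}{\mathcal{E}_{\mathtt{appr},\alpha}}
\newcommand{\Efi}{\mathcal{E}_{\mathtt{fit},\alpha}}
\newcommand{\Eti}{\mathcal{E}_{\mathtt{time},\alpha}}
\newcommand{\wn}[1]{\Vert #1\Vert_{[\lambda,p]}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Derivative-free error bounds for fractional SDEs]{Sharp derivative-free error bounds for learning fractional stochastic differential equations}
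\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error of a fitted differential equation driven by fractional Brownian motion with Hurst index $H>1/2$. Dehshiri, Martinez and Viitasaari bounded the effect of approximating the coefficients by Sobolev norms containing up to two derivatives. Under the same regularity assumptions, and without ellipticity, we show that no derivative is needed. A diffusion error of size $r$, measured in $L^p$ along the trajectory, moves the solution by at most a constant times $r\log^{1-H}(1/r)$, apart from an explicit cost for selecting the coefficient from a family. The logarithm and this cost are both optimal, and the estimate extends to norms of negative order in time. We also obtain the optimal almost sure rates for the errors caused by estimating $H$ and by discretising time. The main tool is a representation of the pathwise integral by a forward and a backward It\^o integral. As an application, we derive faster rates for shallow neural networks.
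\end{abstract}

\maketitle

\section{Introduction}

Random fluctuations in finance, hydrology and the life sciences are often correlated over long periods. A standard model for such noise is the fractional Brownian motion (fBm) $B^H$ of Mandelbrot and Van Ness \cite{MVN}, the centred Gaussian process with $B_0^H=0$ and $\E|B^H_t-B^H_s|^2=|t-s|^{2H}$. Its increments have long memory when $H>\frac12$. In that regime the stochastic differential equation (SDE)
\begin{equation}\label{eq:intro}
X_t=x_0+\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dB^H_s,\qquad t\in[0,T],
\end{equation}
can be solved path by path \cite{NR}.

In applications $b$, $\sigma$ and $H$ have to be learned from data, and the fitted equation is then simulated on a grid. Each step contributes to the distance between the simulated and the true trajectory. A regression method typically controls the mean-square error of the fitted coefficients on the states that the system visits. For Brownian noise this suffices, by It\^o's isometry. For fractional noise, the pathwise estimate of the last integral in \eqref{eq:intro} involves a H\"older norm of the integrand. This suggests that the learner must also reproduce some smoothness of $\sigma$. We show that this is unnecessary, at the price of a logarithmic factor which we identify exactly.

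\medskip
\noindent{\bf Contributions and related works.}
We start from the error decomposition of Dehshiri, Martinez and Viitasaari \cite{DMV}. Let $\tilde b=b-b_n$ and $\tilde\sigma=\sigma-\sigma_n$ be the errors of the fitted coefficients. Their main result \cite[Theorem 2.2]{DMV} bounds the resulting path error by a random multiple of
\begin{equation}\label{eq:DMV}
\|\partial_t\nabla\tilde\sigma\|+\|\nabla\tilde\sigma\|+\|\partial_t\tilde\sigma\|+\|\tilde\sigma\|+\|\nabla\tilde b\|+\|\tilde b\|,
\end{equation}
with mixed Lebesgue norms on a compact subset of space-time. It also gives the rate $|\HeM-H|^{1/2}$ for an estimator $\HeM$ of $H$, and the rate $\Delta t^{2\HeM-1-\epsilon}$, with high probability, for the Euler scheme.

Theorem \ref{thm:main} improves all three bounds. Our main contribution concerns the first. For deterministic approximations, it replaces \eqref{eq:DMV} by
\[
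\|\tilde b(\cdot,X_\cdot)\|_{L^\rho(0,T)}+r\log^{1-H}(en+1/r),\qquad r=\|\tilde\sigma(\cdot,X_\cdot)\|_{L^p(0,T)},
\]
almost surely and for all $n$ at once. For the uniform distance between the paths one may take $p=\rho=2$. The theorem also allows weaker norms, of negative order in time, and coefficients selected after seeing the noise. Proposition \ref{prop:sharp} shows that the logarithm, the cost of the selection and, up to endpoints, the ranges of the exponents in the norm of $\tilde\sigma$ are optimal.

Pathwise stability estimates such as those in \cite{NR,HN} require control of H\"older norms or derivatives of $\tilde\sigma$. The closest probabilistic results that we know of use stochastic sewing. Hairer and Li \cite[Lemma 3.10]{HL} bound $\int f(t,X_t)\,dB^H_t$ for deterministic $f$ and general adapted $X$. Their norm of $f$ has negative order in time, down to $\frac12-H$, but has H\"older order greater than $\frac1H-1$ in space. We borrow from them the idea of using negative norms in time, and we remove the spatial regularity when $X$ solves \eqref{eq:intro}. Matsuda and Perkowski \cite{MP} and Matsuda and Mayorcas \cite{MM} treat spatially irregular, even distributional, $f$. They need uniform ellipticity, and they consider autonomous equations without drift. Ellipticity is also essential for the results on irregular drifts in \cite{DG}. Here $\sigma$ may depend on time and degenerate arbitrarily.

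Our argument uses the invertibility of the flow. Once its terminal value is fixed, the solution is adapted to the future increments of the noise. We split $B^H$ into two fractional Brownian motions. Against the first, the pathwise integral of a forward adapted process is an It\^o integral. The same holds for the second and backward adapted processes. A union bound over terminal values then produces the logarithm. This is a fractional counterpart of the forward--backward decomposition of Lyons and Zheng \cite{LZ}; see also \cite{FPS}.

The other two improvements are closer to known results. Smoothness of fBm in $H$ is due to Koch and Neuenkirch \cite{KN}. The Euler rate used in \cite{DMV} comes from \cite{MS}, and the exact order $2H-1$ is known for smoother autonomous coefficients \cite{NN,HLN}. We prove versions that hold almost surely and uniformly in the Hurst index, the coefficients and the step size, so that all three may depend on the data.

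Section \ref{sec:main} contains the assumptions and the main theorem. Section \ref{sec:NN} applies it to neural networks, and Section \ref{sec:sharp} discusses optimality. The proofs are collected in Appendices \ref{app:main} and \ref{app:sharp}.

\section{Main results}\label{sec:main}

Let $W$ be a two-sided Brownian motion in $\R^\ell$. As in \cite{DMV}, all Hurst indices are coupled through the Mandelbrot--Van Ness representation
\begin{equation}\label{eq:MVN}
B^h_t=\frac{c_h}{\Gamma(h+\frac12)}\int_\R\big((t-r)_+^{h-\frac12}-(-r)_+^{h-\frac12}\big)dW_r,
\end{equation}
where $c_h=(\Gamma(2h+1)\sin\pi h)^{1/2}$. We use the version that is continuous in $(h,t)$. Let $X^h$ be the $\R^d$-valued solution of
\begin{equation}\label{eq:true}
X^h_t=x_0+\int_0^tb(s,X^h_s)\,ds+\int_0^t\sigma(s,X^h_s)\,dB^h_s,\qquad t\in[0,T],
\end{equation}
where $x_0$, $b$ and $\sigma$ are deterministic and the last integral is a Young integral. The true trajectory is $X^H$, and $\HeM$ is an estimator of $H$ based on $M$ observations. Replacing $(b,\sigma)$ in \eqref{eq:true} by the fitted pair $(b_n,\sigma_n)$ defines $X^{n,h}$. Its Euler approximation $Y=X^{n,h,\Delta t}$ is given, with $\eta(s)=\Delta t\lfloor s/\Delta t\rfloor$, by
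\[
Y_t=x_0+\int_0^tb_n(\eta(s),Y_{\eta(s)})\,ds+\int_0^t\sigma_n(\eta(s),Y_{\eta(s)})\,dB^h_s .
\]
Errors are measured in the norm
\[
\|f\|_{\alpha,\infty}=\sup_{0\le t\le T}\Big(|f(t)|+\int_0^t\frac{|f(t)-f(s)|}{(t-s)^{\alpha+1}}ds\Big).
\]
The total error $\|X^{n,\HeM,\Delta t}-X^H\|_{\alpha,\infty}$ is at most the sum of
\begin{gather*}
\Efi(M)=\|X^{\HeM}-X^H\|_{\alpha,\infty},\qquad
\Eap(n)=\|X^{\HeM}-X^{n,\HeM}\|_{\alpha,\infty},\\
\Eti(\Delta t)=\|X^{n,\HeM}-X^{n,\HeM,\Delta t}\|_{\alpha,\infty}.
\end{gather*}

\subsection{Notation and assumptions}

We write $\|f\|_{\infty,I}$ for the supremum norm and $[f]_{\gamma,I}$ for the $\gamma$-H\"older seminorm on an interval $I$, and we set $\|f\|_{\gamma,I}=\|f\|_{\infty,I}+[f]_{\gamma,I}$. The interval is omitted when it is the whole domain. Note that $\|f\|_{\alpha,\infty}\le C\|f\|_\mu$ whenever $\mu>\alpha$.

A bounded measurable function $u$ on $[0,T]$ is extended by zero to $\R$, and we put
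\[
u^\epsilon(t)=\frac1\epsilon\int_{t-\epsilon}^tu(s)\,ds,\qquad
\wn{u}=\sup_{0<\epsilon\le T}\epsilon^\lambda\|u^\epsilon\|_{L^p(\R)} .
\]
Then $\|u\|_{[0,p]}=\|u\|_{L^p}$ and $\wn{u}\le T^\lambda\|u\|_{L^p}$. For $\lambda>0$ this is a Besov norm of order $-\lambda$, which is small for rapidly oscillating functions.

\medskip
\noindent{\bf (H1)} $H$ and $\HeM$ belong to a deterministic interval $J=[\Hl,\Hu]\subset(\frac12,1)$.

\medskip
\noindent{\bf (H2)} The pairs $(b,\sigma)$ and $(b_n,\sigma_n)$, $n\ge1$, are \emph{admissible}. This means that, with the same deterministic constants $L$, $(L_R)_{R>0}$ and $\theta\in(0,1]$, each pair satisfies
\begin{gather*}
|b(t,x)|+|\sigma(t,x)|\le L(1+|x|),\qquad|\nabla\sigma(t,x)|\le L,\\
|\sigma(t,x)-\sigma(s,x)|+|\nabla\sigma(t,x)-\nabla\sigma(s,x)|\le L|t-s|,
\end{gather*}
and, for $|x|,|y|\le R$,
\begin{gather*}
|\nabla\sigma(t,x)-\nabla\sigma(t,y)|\le L_R|x-y|,\\
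|b(t,x)-b(s,y)|\le L_R(|x-y|+|t-s|^\theta).
\end{gather*}

These are the regularity assumptions of \cite{DMV}, except that we do not require $\theta>2H-1$. The quantities $\HeM$, $b_n$ and $\sigma_n$ may depend on $W$. The last hypothesis records how much freedom there is in the choice of $\sigma_n$.

\medskip
\noindent{\bf (H3)} Deterministic numbers $D_n\in[1,\infty]$ and $(N_R)_{R>0}$ are given. Whenever $D_n<\infty$, the coefficient $\sigma_n$ takes values in a deterministic set $\mathcal S_n$ of admissible diffusion coefficients. For all $R>0$ and $\delta\in(0,1]$, this set contains a $\delta$-net with at most $(N_Rn/\delta)^{D_n}$ elements, for the supremum norm on $[0,T]\times\{|x|\le R\}$.

\medskip
For a deterministic sequence $(\sigma_n)$ one can take $D_n=1$. By conditioning, the results with $D_n=1$ also apply when $(\sigma_n)$ is trained on data independent of $W$. In a parametric family, $D_n$ is typically the number of parameters. The choice $D_n=\infty$ is always possible, so (H3) excludes nothing.

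\subsection{Formulation of the main results}

For a given $\lambda\in[0,\Hl-\frac12)$, define
\[
\Psi_{n,h}(y)=y\,\big(D_n\log(en+1/y)\big)^{1-h+\lambda}\quad(y>0),\qquad\Psi_{n,h}(0)=0 .
\]
This function is nondecreasing, because $1-h+\lambda<1$. The following theorem combines Propositions \ref{prop:time}, \ref{prop:fit} and \ref{prop:appr}.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)}. Let $\alpha>0$, $p\in[2,\infty)$, $\lambda\ge0$ and $\gamma\le1$ satisfy
\begin{equation}\label{eq:exponents}
\lambda<\Hl-\tfrac12,\qquad\alpha+\lambda+\tfrac1p<\Hl,\qquad\gamma>\max(\alpha,1-\Hl).
\end{equation}
Put $e_b(t)=(b-b_n)(t,X^{\HeM}_t)$ and $e_\sigma(t)=(\sigma-\sigma_n)(t,X^{\HeM}_t)$. There is a finite random variable $C_\omega$ such that, almost surely, for all $n$, all $M$ and all $\Delta t\in(0,T]$,
\begin{align}
\Eap(n)&\le C_\omega\Big(\Big[\int_0^\cdot e_b(t)\,dt\Big]_\gamma+\min\Big\{\Psi_{n,\HeM}\big(\wn{e_\sigma}\big),\,\|e_\sigma\|_\gamma\Big\}\Big),\label{eq:main-appr}\\
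\Efi(M)&\le C_\omega|\HeM-H|,\label{eq:main-fit}\\
\Eti(\Delta t)&\le C_\omega\,\Delta t^{\min(2\HeM-1,\theta)}.\label{eq:main-time}
\end{align}
\end{theorem}

The new estimate is the first entry of the minimum. The second is the classical pathwise bound, and we include it so that the theorem contains that of \cite{DMV} even when $D_n=\infty$. Indeed, take the exponents of \cite{DMV}, with $\alpha>1-\Hl$, and let $\gamma$ be slightly larger than $\alpha$. The Morrey-type inequalities of \cite[Appendix A.3]{DMV} then bound $[\int_0^\cdot e_b\,dt]_\gamma+\|e_\sigma\|_\gamma$ by a multiple of \eqref{eq:DMV}. Note also that every $\alpha\in(0,\Hl)$ is now allowed, whereas \cite{DMV} requires $1-H<\alpha<\frac12$.

The case $\lambda=0$ gives a bound on the total error in terms of residuals along the true trajectory.

\begin{corollary}\label{cor:total}
Assume {\rm(H1)--(H3)}. Let $\alpha>0$ and $p\in[2,\infty)$ satisfy $\alpha+1/p<\Hl$, and let $\rho>1/\min(1-\alpha,\Hl)$. Put
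\[
r_b=\|(b-b_n)(\cdot,X^H_\cdot)\|_{L^\rho(0,T)},\qquad r_\sigma=\|(\sigma-\sigma_n)(\cdot,X^H_\cdot)\|_{L^p(0,T)}.
\]
Almost surely, for all $n$, $M$ and $\Delta t\in(0,T]$,
\begin{align*}
\|X^{n,\HeM,\Delta t}-X^H\|_{\alpha,\infty}\le C_\omega\Big(&r_b+r_\sigma\big(D_n\log(en+1/r_\sigma)\big)^{1-H}\\
&+|\HeM-H|+\Delta t^{\min(2\HeM-1,\theta)}\Big).
\end{align*}
For $\alpha<\Hl-\frac12$, and hence for the supremum norm, one can take $p=\rho=2$.
\end{corollary}

To see this, pass from $X^H$ to $X^{n,H}$, then to $X^{n,\HeM}$, and then to $X^{n,\HeM,\Delta t}$. For the first step apply Proposition \ref{prop:appr} with $h=H$, $\lambda=0$ and $\gamma=1-1/\rho$, together with H\"older's inequality. Propositions \ref{prop:fit} and \ref{prop:time} cover the other two steps.

\begin{remark}
For every $\beta<H$, the paths $t\mapsto(\sigma-\sigma_n)(t,X^H_t)$ are $\beta$-H\"older uniformly in $n$. Hence $r_\sigma$ differs by $O(M^{-\beta})$ from its discrete version on $M$ equidistant observation times. For $r_b$ the difference is $O(M^{-\min(\beta,\theta)})$. Thus empirical mean-square errors of the coefficients along the path control the uniform path error.
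\end{remark}

\begin{remark}
By \eqref{eq:main-fit}, any rate of convergence of $\HeM$ passes to the fitting error without loss. This doubles the exponent of the rate obtained in \cite{DMV} for the estimator of \cite{KMR}.
\end{remark}

\section{Application to quantitative approximation by neural networks}\label{sec:NN}

Suppose first that each entry of $b_n$ and $\sigma_n$ is a shallow network
\begin{equation}\label{eq:network}
z=(t,x)\longmapsto\sum_{j=1}^na_j\,\phi(w_j\cdot z+v_j),
\end{equation}
where $\phi\in C^2_b(\R)$ and $\sum_j|a_j|$, $|w_j|$ and $|v_j|$ are bounded by a fixed constant. Such networks satisfy (H2). The coefficient $\sigma_n$ has $d\ell(d+3)n$ parameters. On bounded sets it is a Lipschitz function of them, with constant $O(n)$. Therefore Corollary \ref{cor:total} applies with $D_n=d\ell(d+3)n$ to the output of any training algorithm, evaluated on the training trajectory itself. On an independent test trajectory it applies with $D_n=1$.

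Since no derivatives appear in the error, we can also use approximation theorems at their best rate. Let $\mathbb B\subset\R^{d+1}$ be the ball of radius $\varrho$ centred at the origin. Let $\mathcal V_k$ be the set of functions on $\mathbb B$ of the form $\int(w\cdot z+v)_+^k\,d\pi(w,v)$, where $\pi$ is a finite signed measure on $\mathbb S^d\times[-\varrho,\varrho]$.

\begin{proposition}[Siegel {\cite[Theorem 3]{Siegel}}]\label{prop:siegel}
Let $0\le i\le k$ be integers and $f\in\mathcal V_k$. There are networks $f_n$ of the form \eqref{eq:network} with $\phi(x)=x_+^k$, $|w_j|=1$, $|v_j|\le\varrho$ and $\sum_j|a_j|\le C$ such that
\[
\|f-f_n\|_{W^{i,\infty}(\mathbb B)}\le Cn^{-\frac12-\frac{2(k-i)+1}{2(d+1)}},
\]
where $C$ does not depend on $n$.
\end{proposition}

\begin{corollary}\label{cor:NN}
Assume {\rm(H1)}. Let $k\ge2$ and $\alpha\in(0,\Hl)$. Let $\mathcal K\subset\R^d$ be compact with $[0,T]\times\mathcal K\subset\mathbb B$, and let $\chi\in C_c^\infty(\R^d)$ equal $1$ on $\mathcal K$. Suppose that $(b,\sigma)$ is admissible and that its entries agree on $[0,T]\times\mathcal K$ with elements of $\mathcal V_k$. Then there are $b_n$ and $\sigma_n$, whose entries are $\chi$ times ${\rm ReLU}^k$ networks of width $n$, such that
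\[
\Eap(n)\le C_\omega\,n^{-\frac12-\frac{2k+1}{2(d+1)}}\log^{1-\HeM}(en),\qquad n\ge1,
\]
almost surely on the event that $X^{\HeM}$ stays in $\mathcal K$.
\end{corollary}

Indeed, take the networks of Proposition \ref{prop:siegel} with $i=0$. After multiplication by $\chi$ they satisfy (H2), since $x_+^k$ has a locally Lipschitz derivative. It remains to apply \eqref{eq:main-appr} with $D_n=1$, $\lambda=0$, $\gamma=1$ and $p$ large.

For comparison, the rate obtained in \cite{DMV}, for bounded activations, is $n^{-1/2}$. To use Proposition \ref{prop:siegel} in \eqref{eq:DMV} one must take $i=2$. For $d=1$ and $k=2$ this gives $n^{-3/4}$, while Corollary \ref{cor:NN} gives $n^{-7/4}$ up to the logarithm. The case $k=1$ is not covered, because (H2) requires a Lipschitz bound on $\nabla\sigma_n$.

\section{Optimality of the bounds}\label{sec:sharp}

We test each feature of \eqref{eq:main-appr} on explicit scalar models.

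\begin{proposition}\label{prop:sharp}
Let $d=\ell=T=1$, $x_0=0$, $b=b_n=0$, $\HeM=H$, $\alpha\in(0,H)$ and $p\in[2,\infty)$. In each of the following statements the coefficients satisfy {\rm(H2)}.
\begin{enumerate}
\item[(i)] Let $\psi>0$ satisfy $\psi(y)=o(\log^{1-H}(1/y))$ as $y\downarrow0$. There are deterministic $\sigma$ and $\sigma_n$, and numbers $\epsilon_n\in(0,1/n]$, such that $\sup|\sigma-\sigma_n|\le\epsilon_n$ and
\[
\frac{\Eap(n)}{\epsilon_n\psi(\epsilon_n)}\longrightarrow\infty\quad\text{in probability}.
\]
\item[(ii)] Let $0\le\lambda<H-\frac12$, and let $D_n\in[1,\infty)$ satisfy $\log D_n=O(\log n)$. There are $\sigma$, coefficients $\sigma_n$ satisfying {\rm(H3)}, and $c>0$ such that, with probability tending to one,
\[
\Eap(n)\ge c\,\Psi_{n,H}\big(\wn{e_\sigma}\big)>0 .
\]
\item[(iii)] Let $\lambda\in[0,1)$, and suppose that $\lambda>H-\frac12$ or $\alpha+\lambda+\frac1p>H$. There are deterministic $\sigma$ and $\sigma_n$, numbers $y_n$ that are a fixed negative power of $n$, and $c>0$ such that $\wn{e_\sigma}\le Cy_n$ and $\Eap(n)/(n^cy_n)\to\infty$ in probability.
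\end{enumerate}
\end{proposition}

By Theorem \ref{thm:main} and part (i), the best general modulus of continuity of the solution, as a function of $\sigma$ in the supremum norm, is $\epsilon\log^{1-H}(1/\epsilon)$. In particular, the Lipschitz estimate of the Brownian theory fails. Part (ii) shows that the dependence on $n$ and $D_n$ is exact. Part (iii) shows that the first two conditions in \eqref{eq:exponents} cannot be relaxed, except possibly at the endpoints, which we leave open.

The other two rates are attained as well. For $b=0$ and $\sigma=1$, the quotient $(X^h_T-X^H_T)/(h-H)$ converges as $h\to H$ to the nondegenerate Gaussian variable $\partial_hB^h_T|_{h=H}$; see the proof of Lemma \ref{lem:noise}. The exactness of the order $2H-1$ for the Euler scheme is proved in \cite{NN}.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first collect estimates for the noise and for deterministic Young equations, and then treat the three errors in turn. By \eqref{eq:exponents} we can fix $\mu\in(\alpha,\gamma]$, $\beta\in(\frac12,\Hl)$ and $m\in(2,\infty)$ such that
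\begin{equation}\label{eq:aux}
\mu+\lambda+\frac1p<\beta,\qquad\beta+\gamma>1,\qquad\frac1m<\min\Big(\Hl-\beta,\frac{1-\Hu}2\Big).
\end{equation}
All constants $C$ in this appendix are deterministic. They do not depend on $h\in J$, $n$ or $\Delta t$, and they depend on an admissible pair only through the constants in (H2).

We use three standard inequalities; see \cite{FV}. The first is Young's estimate: for $a+a'>1$ and $I=[s,t]$,
\begin{equation}\label{eq:young}
\Big|\int_s^tf\,dg-f_s(g_t-g_s)\Big|\le C[f]_{a,I}[g]_{a',I}|I|^{a+a'}.
\end{equation}
The second is the interpolation inequality
\begin{equation}\label{eq:interp}
\|f\|_{1/2,I}\le C\|f\|_{\infty,I}^\nu\|f\|_{\beta,I}^{1-\nu},\qquad\nu:=1-\frac1{2\beta}>0 .
\end{equation}
The third is the Garsia--Rodemich--Rumsey inequality for continuous $g$,
\begin{equation}\label{eq:GRR}
[g]_{\beta,I}^m\le C\int_I\int_I\frac{|g_t-g_s|^m}{|t-s|^{\beta m+2}}\,ds\,dt .
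\end{equation}
None of these constants depends on $I$.

\subsection{Preliminary estimates}

Put $\kappa=h-\frac12$ and $W(f)=\int f\,dW$ for $f\in L^2(\R)$. For bounded $f$ with compact support, let
\[
I_\pm^\kappa f(r)=\frac1{\Gamma(\kappa)}\int_0^\infty s^{\kappa-1}f(r\mp s)\,ds .
\]
With $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$, these operators are Fourier multipliers with symbols $|\xi|^{-\kappa}e^{\mp i\pi\kappa\,{\rm sgn}(\xi)/2}$ \cite[Section 7.1]{SKM}. For $a\in\{-1,1,3\}$, let $K^h_a$ be the multiplier with symbol
\[
c_h|\xi|^{-\kappa}e^{ia\pi\kappa\,{\rm sgn}(\xi)/2}.
\]
It maps real functions to real functions, and $\|K^h_af\|_{L^2}\le C(\|f\|_{L^1}+\|f\|_{L^2})$ because $2\kappa<1$. We have $K_1^h=c_hI^\kappa_-$ and $K^h_{-1}=c_hI_+^\kappa$, and \eqref{eq:MVN} reads $B^h_t=W(K_1^h\one_{[0,t]})$. Here $\one_{[0,t]}=-\one_{[t,0]}$ for $t<0$. Define
\[
B^{h,+}_t=W(K^h_{-1}\one_{[0,t]}),\qquad B^{h,-}_t=W(K^h_3\one_{[0,t]}).
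\]
The three symbols have the same modulus, so both processes are fractional Brownian motions with index $h$. Since $K^h_{-1}+K^h_3=2\cos(\pi\kappa)K^h_1$, we obtain
\begin{equation}\label{eq:split}
B^h=\frac{B^{h,+}+B^{h,-}}{2\sin\pi h}.
\end{equation}

The next lemma is a version, uniform in $h$, of the regularity results in \cite{KN,CKR}.

\begin{lemma}\label{lem:noise}
The fields $B^h$, $B^{h,+}$ and $B^{h,-}$ have versions that are continuous in $(h,t)\in J\times[-2T,4T]$. There is an almost surely finite $\Xi\ge1$ such that each of them, denoted by $G^h$, satisfies for all $h,h'\in J$ and $\epsilon\in(0,T]$
\begin{gather}
[G^h]_{\beta}\le\Xi,\qquad[G^h-G^{h'}]_{\beta}\le\Xi|h-h'|,\label{eq:noise1}\\
\|G^h_{\cdot+\epsilon}-G^h_\cdot\|_{L^m(-2T,2T)}\le\Xi\epsilon^h.\label{eq:noise2}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $\ell=1$. Choose $h_1\in(\beta,\Hl)$ and $h_2\in(\Hu,1)$. For $j=0,1,2$, the $j$-th derivative in $h$ of the symbol of $K^h_a$ is bounded by $C(|\xi|^{1/2-h_1}+|\xi|^{1/2-h_2})$. By Plancherel's theorem, the fields $G^{h,j}_t=W(\partial_h^jK^h_a\one_{[0,t]})$ satisfy
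\[
\E|G^{h,j}_t-G^{h,j}_s|^2\le C|t-s|^{2h_1}.
\]
For $j=0,1$, the increment of $G^{h,j}-G^{h',j}$ over $[s,t]$ therefore has variance at most $C|h-h'|^2|t-s|^{2h_1}$. Gaussianity and Kolmogorov's criterion in $t$ give
\[
\E\|G^{h,j}-G^{h',j}\|_\beta^2\le C|h-h'|^2.
\]
By Kolmogorov's criterion in $h$, the map $h\mapsto G^{h,j}$ has a continuous version with values in $C^\beta$. The identity $G^{h,0}_t-G^{h',0}_t=\int_{h'}^hG^{k,1}_t\,dk$ holds in $L^2(\Omega)$, and thus for all $h,h',t$ simultaneously, by continuity. This proves \eqref{eq:noise1}.

For \eqref{eq:noise2}, let $\xi_r=\epsilon^{-h}(G^h_{r+\epsilon}-G^h_r)$ and $F(h,\epsilon)=\|\xi\|_{L^m(-2T,3T)}$. Then $\E F(h,\epsilon)\le C_0$ for a constant $C_0$, and
\[
|\E\xi_r\xi_{r'}|\le C(1+|r-r'|/\epsilon)^{2\Hu-2}.
\]
Since $m(1-\Hu)>1$, the right-hand side has norm at most $C\epsilon^{2/m}$ in $L^{m/2}(\R)$, as a function of $r-r'$. Young's convolution inequality gives ${\rm Var}\int f\xi\,dr\le C\epsilon^{2/m}$ for every $f$ in the unit ball of $L^{m/(m-1)}$. By the Gaussian concentration inequality,
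\[
\P\big(F(h,\epsilon)>C_0+1\big)\le\exp(-\epsilon^{-2/m}/C).
\]
Apply this with $\epsilon_i=2^{-i}T$ and $h\in J_i:=J\cap(\Hu-2^{-i}\mathbb N_0)$. By the Borel--Cantelli lemma, $\sup_i\max_{h\in J_i}F(h,\epsilon_i)<\infty$ almost surely.

Given $h\in J$, choose $h'\in J_i$ with $0\le h'-h\le2^{-i}$. By \eqref{eq:noise1}, the $L^m(-2T,3T)$ norm of $G^h_{\cdot+\epsilon_i}-G^h_\cdot$ is at most a finite random multiple of $\epsilon_i^{h'}+2^{-i}\epsilon_i^\beta\le C\epsilon_i^h$. A general $\epsilon\le T$ is a sum of distinct numbers $\epsilon_i\le\epsilon$, so \eqref{eq:noise2} follows from the triangle inequality.
\end{proof}

By continuity, \eqref{eq:split} holds almost surely for all $(h,t)$. For an integer $R\ge\max(1,|x_0|)$, set
\[
\Omega_R=\{\Xi\le R\}.
\]
These events exhaust $\Omega$ up to a null set, so it suffices to work on each of them. From now on constants may depend on $R$.

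For admissible coefficients and a driver in $C^\beta$, the Young equation has a unique solution in $C^\beta$ \cite[Theorem 5.1]{NR}. Time reversal preserves admissibility, so the same is true when the value at time $T$ is prescribed. We need the following standard stability estimate; compare \cite[Lemma 2.2]{HL}.

\begin{lemma}\label{lem:stab}
Let $(b,\sigma)$ be any admissible pair, $S\le T$ and $\tau\in\{0,S\}$. Suppose that $Y\in C^\beta([0,S])$ satisfies
\[
dY=b(t,Y)\,dt+\sigma(t,Y)\,dg+dQ,\qquad\max(|Y_\tau|,[g]_\beta,[Q]_\beta)\le R,
\]
and that $(Y',g',Q')$ has the same properties. Then $\|Y\|_\beta\le C$ and
\[
\|Y-Y'\|_\beta\le C\big(|Y_\tau-Y'_\tau|+[g-g']_\beta+[Q-Q']_\beta\big).
\]
\end{lemma}

\begin{proof}
Suppose that $Z\in C^\beta$ and $a\ge0$ satisfy, on every subinterval $I$,
\begin{equation}\label{eq:local}
[Z]_{\beta,I}\le K\big(a+\|Z\|_{\infty,I}+|I|^\beta[Z]_{\beta,I}\big).
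\end{equation}
Since $\|Z\|_{\infty,I}\le\min_I|Z|+|I|^\beta[Z]_{\beta,I}$, we get $[Z]_{\beta,I}\le2K(a+\min_I|Z|)$ whenever $4K|I|^\beta\le1$. Iterating over consecutive intervals, starting from $\tau$, gives $\|Z\|_\beta\le C_K(a+|Z_\tau|)$.

By \eqref{eq:young} and the global bounds in (H2), the path $Z=Y$ satisfies \eqref{eq:local} with $a=1$. This proves the first claim. For $Z=Y-Y'$, write
\[
\sigma(t,Y_t)-\sigma(t,Y'_t)=F_tZ_t,\qquad F_t=\int_0^1\nabla\sigma(t,Y'_t+sZ_t)\,ds .
\]
The first claim and (H2) give $\|F\|_\beta+\|\sigma(\cdot,Y')\|_\beta\le C$ and $|b(t,Y_t)-b(t,Y_t')|\le C|Z_t|$. Hence \eqref{eq:local} holds with $a=[g-g']_\beta+[Q-Q']_\beta$.
\end{proof}

\subsection{Time-approximation error}

\begin{proposition}\label{prop:time}
On $\Omega_R$, for all $h\in J$, all $n$ and all $\Delta t\in(0,T]$,
\[
\|X^{n,h}-X^{n,h,\Delta t}\|_\beta\le C\Delta t^{\min(2h-1,\theta)}.
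\]
\end{proposition}

\begin{proof}
Write $\Delta=\Delta t$, $r=\min(2h-1,\theta)$ and $Y=X^{n,h,\Delta t}$. Let $I_k$ be the cells of the grid in $[0,T]$, and set $a_k=1+\Delta^{\beta-h}[B^h]_{\beta,I_k}$. By \eqref{eq:GRR}, \eqref{eq:noise2} and \eqref{eq:aux},
\[
\sum_k[B^h]^m_{\beta,I_k}\le C\int_0^\Delta\epsilon^{(h-\beta)m-2}\,d\epsilon\le C\Delta^{(h-\beta)m-1}.
\]
Therefore
\begin{equation}\label{eq:ak}
\Delta\sum_ka_k^m\le C.
\end{equation}

The scheme solves the equation of Lemma \ref{lem:stab} with coefficients $(b_n,\sigma_n)$, driver $B^h$ and
\begin{gather*}
Q_t=\int_0^t\big(b_n(\eta(s),Y_{\eta(s)})-b_n(s,Y_s)\big)ds+\int_0^tf_s\,dB^h_s,\\
f_s=\sigma_n(\eta(s),Y_{\eta(s)})-\sigma_n(s,Y_s).
\end{gather*}
Let $R_1\ge R$ be the a priori bound of that lemma. Let $S$ be the first time at which $|Y|=R_1+1$, with $S=T$ if there is no such time. We estimate $Q$ on $[0,S]$.

Within the cell $I_k$ we have $[Y]_\beta\le Ca_k\Delta^{h-\beta}$, so $\|f\|_\infty+\Delta^\beta[f]_\beta\le Ca_k\Delta^h$ in its interior. For $s,t\in I_k\cap[0,S]$, \eqref{eq:young} gives
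\begin{align*}
|Q_t-Q_s|&\le C(\Delta^\theta+a_k\Delta^h)|t-s|+Ca_k^2\Delta^{2h-\beta}|t-s|^\beta\\
&\le C\Delta^r\,a_k^2\Delta^{1-\beta}|t-s|^\beta .
\end{align*}
By \eqref{eq:ak} and $2/m<1-\beta$, we have $a_k^2\Delta^{1-\beta}\le C$. A general interval $[s,t]\subset[0,S]$ consists of complete cells and at most two partial ones. The partial cells contribute at most $C\Delta^r|t-s|^\beta$. By H\"older's inequality and \eqref{eq:ak}, the complete cells contribute at most
\[
C\Delta^r\sum\Delta a_k^2\le C\Delta^r|t-s|^{1-2/m}\le C\Delta^r|t-s|^\beta .
\]
Thus $[Q]_{\beta,[0,S]}\le C\Delta^r$.

There is a deterministic $\Delta_0>0$ such that this bound is at most $1$ for all $\Delta\le\Delta_0$ and $h\in J$. For such $\Delta$, Lemma \ref{lem:stab} gives $|Y|\le R_1$ on $[0,S]$. Hence $S=T$, and the claim follows from the same lemma. For $\Delta>\Delta_0$ the scheme has a bounded number of steps. Then $\|Y\|_\beta\le C$ by linear growth, and the claim holds with a larger constant.
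\end{proof}

\subsection{Fitting error}

\begin{proposition}\label{prop:fit}
On $\Omega_R$, for all $h,h'\in J$ and all $n$,
\[
\|X^h-X^{h'}\|_\beta+\|X^{n,h}-X^{n,h'}\|_\beta\le C|h-h'|.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:stab} with $g=B^h$, $g'=B^{h'}$ and $Q=Q'=0$, and use \eqref{eq:noise1}.
\end{proof}

\subsection{Coefficient approximation error}

\begin{proposition}\label{prop:appr}
There is a finite random variable $C_\omega$ such that, almost surely, the following holds for all $n$, all $h\in J$ and all admissible $(\bar b,\bar\sigma)$, with $\bar\sigma\in\mathcal S_n$ if $D_n<\infty$. Let $\bar X$ solve \eqref{eq:true} with coefficients $(\bar b,\bar\sigma)$, and put $e_b=(b-\bar b)(\cdot,X^h_\cdot)$ and $e_\sigma=(\sigma-\bar\sigma)(\cdot,X^h_\cdot)$. Then
\[
\|X^h-\bar X\|_\mu\le C_\omega\Big(\Big[\int_0^\cdot e_b\,dt\Big]_\gamma+\min\big\{\Psi_{n,h}(\wn{e_\sigma}),\|e_\sigma\|_\gamma\big\}\Big).
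\]
\end{proposition}

The proof uses four lemmas. The first reduces the problem to an integral along $X^h$. We linearise the equation because $\mu+\beta$ may be smaller than $1$, in which case a bound on $[\int e_\sigma\,dB^h]_\mu$ cannot be fed into Young's estimate.

Let $\bar\sigma_j$ be the columns of $\bar\sigma$ and $B^{h,j}$ the coordinates of $B^h$. Define matrix-valued paths by
\begin{equation}\label{eq:Phi}
A_t=\sum_{j=1}^\ell\int_0^t\nabla\bar\sigma_j(s,X^h_s)\,dB^{h,j}_s,\qquad d\Phi=-\Phi\,dA,\qquad\Phi_0={\rm Id}.
\end{equation}
By the product rule, $\Phi$ is invertible and $d\Phi^{-1}=dA\,\Phi^{-1}$. On $\Omega_R$ we have $[A]_\beta\le C$. Lemma \ref{lem:stab}, applied to these two linear equations with driver $A$, gives $\|\Phi\|_\beta+\|\Phi^{-1}\|_\beta\le C$.

\begin{lemma}\label{lem:lin}
Let $V_t=\int_0^t\Phi e_b\,ds+\int_0^t\Phi e_\sigma\,dB^h$. On $\Omega_R$ we have $\|X^h-\bar X\|_\mu\le C[V]_\mu$.
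\end{lemma}

\begin{proof}
Put $X=X^h$, $Z=X-\bar X$ and $z(S)=\|Z\|_{\infty,[0,S]}$. Lemma \ref{lem:stab} gives $\|Z\|_\beta\le C$. Let $q$ be the matrix with columns
\[
q_j(t)=\bar\sigma_j(t,X_t)-\bar\sigma_j(t,\bar X_t)-\nabla\bar\sigma_j(t,X_t)Z_t=F_j(t)Z_t,
\]
where $F_j(t)=\int_0^1(\nabla\bar\sigma_j(t,X_t-sZ_t)-\nabla\bar\sigma_j(t,X_t))\,ds$. By (H2), $|F_j|\le C|Z|$ and $[F_j]_\beta\le C$. On $[0,S]$ we thus have $\|q\|_\infty\le Cz(S)^2$ and $\|q\|_\beta\le Cz(S)$. By \eqref{eq:interp} and \eqref{eq:young},
\begin{equation}\label{eq:q}
\Big[\int_0^\cdot\Phi q\,dB^h\Big]_{\beta,[0,S]}\le C\|q\|_{1/2,[0,S]}\le Cz(S)^{1+\nu}.
\end{equation}
The product rule gives
\begin{equation}\label{eq:voc}
\Phi_tZ_t=V_t+\int_0^t\Phi_s\big(\bar b(s,X_s)-\bar b(s,\bar X_s)\big)ds+\int_0^t\Phi q\,dB^h .
\end{equation}
Consequently
\[
z(S)\le C_1\Big([V]_\mu+\int_0^Sz(s)\,ds+z(S)^{1+\nu}\Big),\qquad S\le T.
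\]
Define $z_*$ by $C_1z_*^\nu=\frac12$. As long as $z(S)\le z_*$, the last term can be absorbed, and Gronwall's lemma yields $z(S)\le C_2[V]_\mu$. The function $z$ is continuous and $z(0)=0$. So if $C_2[V]_\mu<z_*$, this bound holds up to time $T$. Otherwise $z(T)\le C\le CC_2[V]_\mu/z_*$.

In both cases $z(T)\le C[V]_\mu$. Inserting this and $z(T)\le C$ into \eqref{eq:q} and \eqref{eq:voc} gives $\|\Phi Z\|_\mu\le C[V]_\mu$. Multiplication by $\Phi^{-1}$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:norm}
For bounded measurable $u$ on $[0,T]$, intervals $I\subset[0,T]$ and $f\in C^\beta([0,T])$,
\[
\wn{u\one_I}\le C\wn{u},\qquad\wn{fu}\le C\|f\|_\beta\wn{u}.
\]
\end{lemma}

\begin{proof}
Assume $\wn{u}=1$. Put $a=1-\lambda-1/p>0$ and $U(t)=\int_{-\infty}^tu(s)\,ds$. The moving average $U^\epsilon$ has derivative $u^\epsilon$, so $|U^\epsilon(t)-U^\epsilon(t-\epsilon)|\le\epsilon^a$ for $\epsilon\le T$, by H\"older's inequality. Moreover,
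\[
U^\epsilon(t)-U^{2\epsilon}(t)=\tfrac12\big(U^\epsilon(t)-U^\epsilon(t-\epsilon)\big).
\]
Summing over dyadic fractions of $\epsilon$ gives $\|U-U^\epsilon\|_\infty\le C\epsilon^a$. It follows that $[U]_a\le C$.

Outside a set of measure at most $2\epsilon$, the function $(u\one_I)^\epsilon$ equals $u^\epsilon$ or $0$. On that set it is bounded by $C\epsilon^{a-1}$. Since $a-1+1/p=-\lambda$, the first claim follows.

By \eqref{eq:aux} we have $a+\beta>1$. Applying \eqref{eq:young} to $\int f\,dU$ on $[t-\epsilon,t]\cap[0,T]$ gives
\[
|(fu)^\epsilon(t)|\le\|f\|_\infty|u^\epsilon(t)|+C[f]_\beta\,\epsilon^{\beta-\lambda-1/p}\one_{[0,2T]}(t).
\]
As $\beta>1/p$, this proves the second claim.
\end{proof}

We now introduce the two filtrations behind \eqref{eq:split}. Let $\mathcal F_t$ be generated by the variables $W(f)$ with $f$ supported in $(-\infty,t]$. Let $O^h$ be the multiplier with symbol $e^{i\pi\kappa\,{\rm sgn}\xi}$. It is an orthogonal map of real $L^2(\R)$, so $W^h(f):=W(O^hf)$ is again a white noise. Let $\mathcal G^h_t$ be generated by the variables $W^h(f)$ with $f$ supported in $[t,\infty)$. All these $\sigma$-fields are completed. Since $K^h_1=O^hK^h_{-1}$ and $K^h_3=O^hK^h_1$, we have for $s<t$
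\begin{align}
B^h_t-B^h_s&=c_hW(I^\kappa_-\one_{[s,t]})=c_hW^h(I^\kappa_+\one_{[s,t]}),\label{eq:rep1}\\
B^{h,+}_t-B^{h,+}_s&=c_hW(I^\kappa_+\one_{[s,t]}),\label{eq:rep2}\\
B^{h,-}_t-B^{h,-}_s&=c_hW^h(I^\kappa_-\one_{[s,t]}).\label{eq:rep3}
\end{align}
The function $I^\kappa_-\one_{[s,t]}$ is supported in $(-\infty,t]$, and $I^\kappa_+\one_{[s,t]}$ is supported in $[s,\infty)$. By \eqref{eq:rep1}, the increment $B^h_t-B^h_s$ is therefore measurable with respect to both $\mathcal F_t$ and $\mathcal G^h_s$.

\begin{lemma}\label{lem:key}
Fix $h\in J$, $\Lambda\ge1$ and $y>0$. Let $v$ be a process with paths in $C^\beta([0,T];\R^{d\times\ell})$. Suppose that either
\begin{enumerate}
\item[(a)] $G=B^{h,+}$ and $v_t$ is $\mathcal F_t$-measurable for every $t$, or
\item[(b)] $G=B^{h,-}$ and $v_t$ is $\mathcal G^h_t$-measurable for every $t$.
\end{enumerate}
Then, with $C$ independent of $v$, $h$, $\Lambda$ and $y$,
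\[
\P\Big(\wn{v}\le y,\ \Big[\int_0^\cdot v\,dG\Big]_\mu>C\,\Xi\,\Lambda^{1-h+\lambda}y\Big)\le Ce^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
We argue entry by entry, so we may take $v$, $G$ and $W$ scalar. Steps 1--4 treat case (a).

\emph{Step 1: It\^o representation.} Let $f$ be an adapted process that is $\beta$-H\"older on a deterministic compact subinterval of $[0,3T]$ and vanishes elsewhere. We claim that
\begin{equation}\label{eq:ito}
\int f\,dG=c_h\int_0^\infty I^\kappa_+f(r)\,dW_r\quad\text{almost surely}.
\end{equation}
The left side is a Young integral. The right side is an It\^o integral, as $I_+^\kappa f(r)$ depends only on the values of $f$ before time $r$. For $f=\xi\one_{[s,t)}$ with $\mathcal F_s$-measurable $\xi$, the identity follows from \eqref{eq:rep2}, since $I_+^\kappa\one_{[s,t]}$ vanishes before time $s$. It therefore holds for the left-point step approximations of a general $f$. As their mesh tends to zero, the left sides converge almost surely. The step functions converge almost surely in $L^1\cap L^2$, so their images under $I_+^\kappa$ converge almost surely in $L^2(\R)$. Hence the right sides converge in probability, and \eqref{eq:ito} follows.

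Now fix a dyadic subinterval $I$ of $[0,T]$ of length $2^{-j}T$. Put
\[
\epsilon=|I|/\Lambda,\qquad w=v\one_I,\qquad\bar w=(w^\epsilon)^\epsilon .
\]
Both $w$ and $\bar w$ are of the type considered above. On the event $E=\{\wn{v}\le y\}$, Lemma \ref{lem:norm} and H\"older's inequality give, for $0<\epsilon'\le|I|$,
\begin{equation}\label{eq:w}
\|w^{\epsilon'}\|_{L^p}\le Cy(\epsilon')^{-\lambda},\qquad\|w^{\epsilon'}\|_{L^2}\le Cy(\epsilon')^{-\lambda}|I|^{\frac12-\frac1p}.
\end{equation}

\emph{Step 2: low frequencies.} Integration by parts gives
\[
\int\bar w\,dG=\int w^\epsilon(r)\,\frac{G_{r+\epsilon}-G_r}\epsilon\,dr .
\]
The function $w^\epsilon$ is supported in a subinterval of $[0,2T]$ of length at most $2|I|$. By \eqref{eq:w}, \eqref{eq:noise2} and H\"older's inequality, on $E$ we have
\begin{equation}\label{eq:low}
\Big|\int\bar w\,dG\Big|\le C\Xi y\,\epsilon^{h-1-\lambda}|I|^{1-\frac1p-\frac1m}=C\Xi y\,\Lambda^{1-h+\lambda}|I|^{h-\lambda-\frac1p-\frac1m}.
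\end{equation}

\emph{Step 3: high frequencies.} By \eqref{eq:ito}, $\int(w-\bar w)\,dG$ is the terminal value of a continuous local martingale $\mathcal M$. The map $w\mapsto w^\epsilon$ has symbol $\varphi(\epsilon\xi)$, where $\varphi(x)=(1-e^{-ix})/(ix)$. Thus
\[
\langle\mathcal M\rangle_\infty=\frac{c_h^2}{2\pi}\int_\R|\xi|^{-2\kappa}\,|1-\varphi(\epsilon\xi)^2|^2\,|\hat w(\xi)|^2d\xi .
\]
We have $|1-\varphi(x)^2|\le C\min(1,|x|)$, and $|\varphi|\ge\frac12$ on $[-1,1]$. Put $\epsilon_i=2^{-i}\epsilon$ and split the integral at the points $|\xi|=1/\epsilon_i$. On $E$ we obtain
\begin{align*}
\langle\mathcal M\rangle_\infty&\le C\sum_{i\ge0}\epsilon_i^{2\kappa}\int_{|\xi|\le1/\epsilon_i}|\hat w|^2d\xi
\le C\sum_{i\ge0}\epsilon_i^{2\kappa}\|w^{\epsilon_i}\|^2_{L^2}\\
&\le Cy^2\epsilon^{2\kappa-2\lambda}|I|^{1-\frac2p}=:q_I .
\end{align*}
The last inequality uses \eqref{eq:w} and $\lambda<\Hl-\frac12\le\kappa$. The number $q_I$ is deterministic. The exponential inequality for continuous local martingales \cite[Chapter IV]{RY} states that, for $x>0$,
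\[
\P\big(|\mathcal M_\infty|>\sqrt{2xq_I},\ \langle\mathcal M\rangle_\infty\le q_I\big)\le2e^{-x}.
\]
Take $x=(j+1)\Lambda$. On $E$, outside an event of probability at most $2e^{-(j+1)\Lambda}$, we get
\begin{equation}\label{eq:high}
\Big|\int(w-\bar w)\,dG\Big|\le Cy\sqrt{j+1}\,\Lambda^{1-h+\lambda}|I|^{h-\lambda-\frac1p}.
\end{equation}

\emph{Step 4: chaining.} The exceptional events of all dyadic intervals have total probability at most $\sum_{j\ge0}2^{j+1}e^{-(j+1)\Lambda}\le8e^{-\Lambda}$. By \eqref{eq:aux}, $h-\lambda-\frac1p-\frac1m>\mu$. So on the rest of $E$, \eqref{eq:low} and \eqref{eq:high} give
\[
\Big|\int_Iv\,dG\Big|\le C\Xi y\Lambda^{1-h+\lambda}|I|^\mu\quad\text{for every dyadic }I.
\]
An interval with dyadic endpoints is a union of non-overlapping dyadic intervals, at most two of each generation. Summing a geometric series and using continuity proves case (a).

\emph{Step 5: case} (b). For $s\ge0$, put $\check W_s=W^h(\one_{[T-s,T]})$ and $\check G_s=G_T-G_{T-s}$. For $s\in[0,T]$, put $\check v_s=v_{T-s}$. Then $\check W$ is a Brownian motion for the increasing filtration $(\mathcal G^h_{T-s})_{s\ge0}$, and $\check v$ is adapted to it. Reflection exchanges $I_-^\kappa$ and $I_+^\kappa$, so \eqref{eq:rep3} becomes \eqref{eq:rep2} for the pair $(\check G,\check W)$. Moreover,
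\[
\wn{\check v}=\wn{v},\qquad\int_s^t\check v\,d\check G=\int_{T-t}^{T-s}v\,dG .
\]
The second identity holds because the Young integral does not depend on the evaluation points in its Riemann sums. Finally, \eqref{eq:noise2} gives $\|\check G_{\cdot+\epsilon}-\check G_\cdot\|_{L^m(0,2T)}\le\Xi\epsilon^h$. Steps 1--4 therefore apply to $(\check v,\check G,\check W)$.
\end{proof}

The integrand $\Phi e_\sigma$ need not be adapted in either direction, since $h$, $\bar\sigma$ and $X^h_T$ may be random. We compare it with processes in which these parameters are frozen.

Let $R_1$ be a deterministic bound for $\sup_{h\in J}\|X^h\|_\infty$ on $\Omega_R$. For $n$ with $D_n<\infty$, let
\[
\mathcal Z_n=J\times\{x\in\R^d:|x|\le R_1\}\times\mathcal S_n .
\]
Take $\zeta=(h,x,\bar\sigma)\in\mathcal Z_n$ and $\tau\in\{0,T\}$. Let $Y$ solve the equation with the true coefficients $(b,\sigma)$, driver $B^h$ and $Y_\tau=x$. Define $A$ and $\Phi$ as in \eqref{eq:Phi}, with $Y$ in place of $X^h$ and with $\Phi_\tau={\rm Id}$. Set
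\[
v^{\tau,\zeta}_t=\Phi_t\,(\sigma-\bar\sigma)(t,Y_t),
\]
and
\[
\mathcal I^{0,\zeta}=\int_0^\cdot v^{0,\zeta}\,dB^{h,+},\qquad
\mathcal I^{T,\zeta}=\int_0^\cdot v^{T,\zeta}\,dB^{h,-}.
\]
For deterministic $\zeta$, the variable $v_t^{\tau,\zeta}$ is a measurable function of the increments of $B^h$ between $\tau$ and $t$. By \eqref{eq:rep1}, $v^{0,\zeta}$ falls under case (a) of Lemma \ref{lem:key}, and $v^{T,\zeta}$ under case (b).

On $\Omega_R$ all these paths $Y$ are bounded by a deterministic $R_2$, and the $C^\beta$ norms of $Y$, $A$, $\Phi$ and $v^{\tau,\zeta}$ are bounded by $C$. We equip $\mathcal Z_n$ with the pseudometric
\[
{\rm dist}(\zeta,\zeta')=\max\Big(|h-h'|,\ |x-x'|,\ \sup_{t\le T,\,|z|\le R_2+1}|(\bar\sigma-\bar\sigma')(t,z)|\Big).
\]

\begin{lemma}\label{lem:cont}
On $\Omega_R$, if ${\rm dist}(\zeta,\zeta')\le\delta\le1$ and $\tau\in\{0,T\}$, then
\[
\|v^{\tau,\zeta}-v^{\tau,\zeta'}\|_\infty+[\mathcal I^{\tau,\zeta}-\mathcal I^{\tau,\zeta'}]_\beta\le C\delta^{\nu^2/2}.
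\]
\end{lemma}

\begin{proof}
We mark the objects associated with $\zeta'$ by a prime. Lemma \ref{lem:stab} and \eqref{eq:noise1} give $\|Y-Y'\|_\beta\le C\delta$. The gradient of $\bar\sigma-\bar\sigma'$ is locally Lipschitz. Comparing it with difference quotients of step $\sqrt\delta$ shows that $|\nabla\bar\sigma-\nabla\bar\sigma'|\le C\sqrt\delta$ on $[0,T]\times\{|z|\le R_2\}$.

Hence $\nabla\bar\sigma(\cdot,Y)-\nabla\bar\sigma'(\cdot,Y')$ has supremum norm at most $C\sqrt\delta$ and $C^\beta$ norm at most $C$. By \eqref{eq:interp}, its $C^{1/2}$ norm is at most $C\delta^{\nu/2}$. Now \eqref{eq:young} and \eqref{eq:noise1} give $[A-A']_\beta\le C\delta^{\nu/2}$, and Lemma \ref{lem:stab} gives $\|\Phi-\Phi'\|_\beta\le C\delta^{\nu/2}$.

It follows that $\|v-v'\|_\infty\le C\delta^{\nu/2}$, and so $\|v-v'\|_{1/2}\le C\delta^{\nu^2/2}$ by \eqref{eq:interp}. The bound on the integrals follows from \eqref{eq:young} and \eqref{eq:noise1}.
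\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:appr}]
We work on $\Omega_R$, and $\Phi$ again denotes the path in \eqref{eq:Phi}. Since $\beta+\min(\beta,\gamma)>1$, Young's estimate gives
\[
\Big[\int_0^\cdot\Phi e_b\,dt\Big]_\gamma\le C\Big[\int_0^\cdot e_b\,dt\Big]_\gamma,\qquad
\Big[\int_0^\cdot\Phi e_\sigma\,dB^h\Big]_\beta\le C\|e_\sigma\|_\gamma .
\]
By Lemma \ref{lem:lin}, it remains to show that, when $D_n<\infty$,
\begin{equation}\label{eq:goal}
\Big[\int_0^\cdot\Phi e_\sigma\,dB^h\Big]_\mu\le C_\omega\Psi_{n,h}(y),\qquad y:=\wn{e_\sigma}.
\end{equation}
If $y=0$, then $e_\sigma$ vanishes identically. So assume $y>0$.

\emph{Step 1: forward and backward parts.} Put $\zeta_\tau=(h,X^h_\tau,\bar\sigma)$ for $\tau\in\{0,T\}$. By uniqueness, the path $Y$ associated with $(\tau,\zeta_\tau)$ is $X^h$ in both cases. Also by uniqueness, $v^{0,\zeta_0}=\Phi e_\sigma$ and $v^{T,\zeta_T}=\Phi_T^{-1}\Phi e_\sigma$. Thus \eqref{eq:split} gives the pathwise identity
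\begin{equation}\label{eq:FB}
\int_0^\cdot\Phi e_\sigma\,dB^h=\frac{\mathcal I^{0,\zeta_0}+\Phi_T\,\mathcal I^{T,\zeta_T}}{2\sin\pi h}.
\end{equation}
By Lemma \ref{lem:norm}, $\wn{v^{\tau,\zeta_\tau}}\le Cy$.

\emph{Step 2: passing to a net.} For $k\ge1$, let $\delta_k=2^{-2k/\nu^2}$. By (H3), the set $\mathcal Z_n$ contains a deterministic $\delta_k$-net $\mathcal Z_{n,k}$ with
\begin{equation}\label{eq:card}
\log\#\mathcal Z_{n,k}\le CD_n(k+\log n).
\end{equation}
We choose it as a product net in which every $h\in J$ can be approximated from above.

On $\Omega_R$ we have $y\le y_0$ for a deterministic $y_0$. Let $k\ge1$ satisfy $2^{-k}<y/y_0\le2^{1-k}$. Choose $\zeta'_\tau\in\mathcal Z_{n,k}$ within distance $\delta_k$ of $\zeta_\tau$, with Hurst coordinate $h'\ge h$. By Step 1 and Lemma \ref{lem:cont}, there is a deterministic $C_3$ such that
\begin{equation}\label{eq:net}
\wn{v^{\tau,\zeta_\tau'}}\le C_32^{-k},\qquad[\mathcal I^{\tau,\zeta_\tau}-\mathcal I^{\tau,\zeta'_\tau}]_\mu\le C_32^{-k}.
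\end{equation}

\emph{Step 3: union bound.} For an integer $N\ge1$, put
\[
\Lambda_{n,k}=\log\#\mathcal Z_{n,k}+2\log n+k+N .
\]
Apply Lemma \ref{lem:key}, with parameters $\Lambda_{n,k}$ and $C_32^{-k}$, to every process $v^{\tau,\zeta'}$ with $\zeta'\in\mathcal Z_{n,k}$, for all $n$, $k$ and $\tau$. The union $E_N$ of the exceptional events satisfies
\[
\P(E_N)\le C\sum_{n,k\ge1}n^{-2}e^{-k-N}\le Ce^{-N}.
\]
So almost every $\omega\in\Omega_R$ lies outside $E_N$ for some $N=N(\omega)$. This $N$ does not depend on $n$, $h$, $\bar b$ or $\bar\sigma$.

For such $\omega$, and for the $k$ of Step 2, \eqref{eq:net} and $h'\ge h$ yield
\[
[\mathcal I^{\tau,\zeta_\tau}]_\mu\le C2^{-k}\Lambda_{n,k}^{1-h'+\lambda}\le Cy\,\Lambda_{n,k}^{1-h+\lambda}.
\]
Since $k\le C\log(e+1/y)$, \eqref{eq:card} gives $\Lambda_{n,k}\le CND_n\log(en+1/y)$. Together with \eqref{eq:FB}, this proves \eqref{eq:goal}.
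\end{proof}

Propositions \ref{prop:time}, \ref{prop:fit} and \ref{prop:appr} hold simultaneously for all $h\in J$ and all permitted coefficients. We may therefore insert $h=\HeM(\omega)$ and $(\bar b,\bar\sigma)=(b_n,\sigma_n)(\omega)$. As $\alpha<\mu<\beta$, Theorem \ref{thm:main} follows.

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Write $B=B^H$, $X=X^H$ and $Z=X-X^{n,H}$, so that $\Eap(n)\ge|Z_1|$. Fix $\beta\in(\frac12,H)$.

\begin{proof}[Proof of {\rm(i)}]
We choose a volatility that grows very quickly on certain intervals. There the current state reveals the recent increments of the noise.

Let $s_n=4^{-n}$. Choose $\Lambda_n\ge4$ recursively, so large that, with $a_n=\Lambda_n/s_n$ and $\epsilon_n=e^{-20\Lambda_n}$,
\begin{equation}\label{eq:choice}
\Lambda_{n+1}\ge2\Lambda_n,\qquad a_n\le e^{\Lambda_n},\qquad s_n^H\Lambda_n^{1-H}\ge n\psi(\epsilon_n).
\end{equation}
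The assumption on $\psi$ makes this possible, and $\epsilon_n\le s_n\le1/n$. Put $g(t)=\exp(a_nt-3\Lambda_n)$ on $[s_n,2s_n]$. Interpolate linearly between these intervals, set $g(0)=0$, and keep $g$ constant on $[\frac12,1]$. By \eqref{eq:choice}, $g$ is nondecreasing and Lipschitz.

Take $\chi\in C_c^\infty((1,2);[0,1])$ with $\chi=1$ on $[\frac54,\frac74]$, and define
\[
\sigma(t,x)=g(t),\qquad\sigma_n=\sigma-f_n,\qquad f_n(t,x)=\epsilon_n\,\chi\Big(\frac t{s_n}\Big)\tanh\Big(\frac{a_n^Hx}{g(t)}\Big).
\]
We now drop the index $n$ from $s$, $a$, $\Lambda$, $\epsilon$ and $f$. On $[s,2s]$ we have $a^H/g\le e^{3\Lambda}$ and $g'/g=a$. Hence $f$, $\partial_tf$, $\partial_xf$, $\partial_x^2f$ and $\partial_t\partial_xf$ are all bounded by $C\epsilon e^{6\Lambda}=Ce^{-14\Lambda}$, and (H2) holds.

Since $Z=\int f(t,X^{n,H}_t)\,dB_t$, Lemma \ref{lem:stab} and \eqref{eq:young} give $\|Z\|_\beta\le C_\omega e^{-14\Lambda}$. A second application of \eqref{eq:young} gives
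\begin{equation}\label{eq:rem}
\Big|Z_1-\int_0^1f(t,X_t)\,dB_t\Big|\le C_\omega e^{-28\Lambda}\le C_\omega\,\epsilon s^H .
\end{equation}

On $[s,2s]$, the process $Y=a^HX/g$ satisfies $dB=a^{-H}dY+a^{1-H}Y\,dt$. Integrating by parts, we get
\begin{equation}\label{eq:two}
\begin{split}
\frac1\epsilon\int_0^1f(t,X_t)\,dB_t={}&-\frac{a^{-H}}s\int_s^{2s}\chi'\Big(\frac ts\Big)\log\cosh Y_t\,dt\\
&+a^{1-H}\int_s^{2s}\chi\Big(\frac ts\Big)Y_t\tanh Y_t\,dt .
\end{split}
\end{equation}
The variable $Y_t$ is centred Gaussian, with variance
\[
a^{2H}H(2H-1)\int_0^t\int_0^t\frac{g(r)g(r')}{g(t)^2}|r-r'|^{2H-2}\,dr\,dr'.
\]
As $g$ is nondecreasing, this is at most $(at)^{2H}$. Since $0\le\log\cosh y\le|y|$, the first term on the right of \eqref{eq:two} has $L^1(\Omega)$ norm at most $Cs^H$.

For $t\in[\frac54s,\frac74s]$ we have $t-1/a\ge s$. Restricting the double integral to $[t-1/a,t]^2$ shows that ${\rm Var}\,Y_t\ge e^{-2}$. Hence $\P(|Y_t|\le\delta)\le3\delta$ for every $\delta>0$. By Markov's inequality, with probability at least $1-6\delta$ we have $|Y_t|>\delta$ on at least half of $[\frac54s,\frac74s]$. The last integrand in \eqref{eq:two} is nonnegative, so on this event the last term is at least
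\[
\tfrac14\delta\tanh(\delta)\,a^{1-H}s=\tfrac14\delta\tanh(\delta)\,s^H\Lambda^{1-H}.
\]
Since $\Lambda_n\to\infty$, this dominates the first term of \eqref{eq:two} and, after multiplication by $\epsilon$, the remainder \eqref{eq:rem}. By \eqref{eq:choice},
\[
\liminf_{n\to\infty}\P\Big(|Z_1|\ge\tfrac18\delta\tanh(\delta)\,n\,\epsilon_n\psi(\epsilon_n)\Big)\ge1-6\delta .
\]
As $\delta$ is arbitrary, (i) follows.
\end{proof}

In the remaining parts we take $\sigma=1$ and $\sigma_n=1-e_\sigma(t)$, so that $Z=\int e_\sigma\,dB$. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $\int\phi=0$. If $U(t)=\int_{-\infty}^tu(s)\,ds$, then
\begin{equation}\label{eq:osc}
\|u^\epsilon\|_{L^p}\le\min\big(\|u\|_{L^p},\,2\epsilon^{-1}\|U\|_{L^p(0,2)}\big),\qquad\epsilon\le1.
\end{equation}

\begin{proof}[Proof of {\rm(ii)}]
For $n\ge3$, let $N=\lfloor D_n\log n\rfloor$. Let $\mathcal S_n$ consist of the functions
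\[
1-\frac1N\sum_{j=0}^{N-1}\varepsilon_j\,\phi(Nt-j),\qquad\varepsilon_j\in\{-1,1\}.
\]
They are uniformly Lipschitz and there are $2^N\le n^{D_n}$ of them, so (H2) and (H3) hold. Define $\sigma_n$ by letting $\varepsilon_j$ be the sign of $\int\phi(Nt-j)\,dB_t$. By self-similarity, $Z_1$ has the law of
\[
N^{-1-H}\sum_{j=0}^{N-1}\Big|\int\phi(t-j)\,dB_t\Big| .
\]
These integrals form a nondegenerate stationary Gaussian sequence whose correlations tend to zero. By the ergodic theorem, there is $c>0$ such that $Z_1\ge cN^{-H}$ with probability tending to one.

On the other hand, \eqref{eq:osc} gives $0<\wn{e_\sigma}\le CN^{-1-\lambda}$. Since $\Psi_{n,H}$ is nondecreasing and $\log N\le C\log n$,
\[
\Psi_{n,H}\big(\wn{e_\sigma}\big)\le CN^{-1-\lambda}(D_n\log n)^{1-H+\lambda}\le CN^{-H}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\rm(iii)}]
If $\lambda>H-\frac12$, take $e_\sigma(t)=n^{-1}\cos(nt)$ and $y_n=n^{-1-\lambda}$. Then $\wn{e_\sigma}\le Cy_n$ by \eqref{eq:osc}. The variable $Z_1$ is centred Gaussian, with variance $\frac{c_H^2}{2\pi}\int|\xi|^{1-2H}|\hat e_\sigma(\xi)|^2d\xi$. For large $n$ we have $|\hat e_\sigma(\xi)|\ge1/(4n)$ on $\{|\xi-n|\le1\}$. So the standard deviation of $Z_1$ is at least a constant times $n^{-1/2-H}$. The claim holds for any $c\in(0,\lambda-H+\frac12)$.

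If $\alpha+\lambda+\frac1p>H$, take $e_\sigma(t)=n^{-1}\phi(nt)$ and $y_n=n^{-1-\lambda-1/p}$. Again $\wn{e_\sigma}\le Cy_n$ by \eqref{eq:osc}. By self-similarity,
\[
\Eap(n)\ge\int_0^{1/n}\frac{|Z_{1/n}-Z_s|}{(1/n-s)^{\alpha+1}}\,ds\overset{\rm law}{=}n^{\alpha-1-H}\int_0^1\frac{|\int_s^1\phi\,dB|}{(1-s)^{\alpha+1}}\,ds .
\]
The last integral is almost surely positive. The claim holds for any $c\in(0,\alpha+\lambda+\frac1p-H)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CKR} Z. Ciesielski, G. Kerkyacharian and B. Roynette, \emph{Quelques espaces fonctionnels associ\'es \`a des processus gaussiens}, Studia Math. 107 (1993).

\bibitem{DG} K. Dareiotis and M. Gerencs\'er, \emph{Path-by-path regularisation through multiplicative noise in rough, Young, and ordinary differential equations}, arXiv:2207.03476.

\bibitem{DMV} M. Dehshiri, K. Martinez and L. Viitasaari, \emph{Error analysis for learning fractional stochastic differential equations with applications in neural approximations}, arXiv:2605.04168.

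\bibitem{FPS} H. F\"ollmer, P. Protter and A. N. Shiryaev, \emph{Quadratic covariation and an extension of It\^o's formula}, Bernoulli 1 (1995).

\bibitem{FV} P. K. Friz and N. B. Victoir, \emph{Multidimensional Stochastic Processes as Rough Paths}, Cambridge University Press, 2010.

\bibitem{HL} M. Hairer and X.-M. Li, \emph{Averaging dynamics driven by fractional Brownian motion}, Ann. Probab. 48 (2020), 1826--1860.

\bibitem{HLN} Y. Hu, Y. Liu and D. Nualart, \emph{Rate of convergence and asymptotic error distribution of Euler approximation schemes for fractional diffusions}, Ann. Appl. Probab. 26 (2016).

\bibitem{HN} Y. Hu and D. Nualart, \emph{Differential equations driven by H\"older continuous functions of order greater than $1/2$}, in Stochastic Analysis and Applications, Abel Symp. 2, Springer, 2007.

\bibitem{KN} S. Koch and A. Neuenkirch, \emph{The Mandelbrot--van Ness fractional Brownian motion is infinitely differentiable with respect to its Hurst parameter}, Discrete Contin. Dyn. Syst. Ser. B 24 (2019).

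\bibitem{KMR} K. Kubilius, Y. Mishura and K. Ralchenko, \emph{Parameter Estimation in Fractional Diffusion Models}, Springer, 2017.

\bibitem{LZ} T. J. Lyons and W. Zheng, \emph{A crossing estimate for the canonical process on a Dirichlet space and a tightness result}, Ast\'erisque 157--158 (1988).

\bibitem{MVN} B. B. Mandelbrot and J. W. Van Ness, \emph{Fractional Brownian motions, fractional noises and applications}, SIAM Rev. 10 (1968), 422--437.

\bibitem{MM} T. Matsuda and A. Mayorcas, \emph{Pathwise uniqueness for multiplicative Young and rough differential equations driven by fractional Brownian motion}, arXiv:2312.06473.

\bibitem{MP} T. Matsuda and N. Perkowski, \emph{An extension of the stochastic sewing lemma and applications to fractional stochastic calculus}, Forum Math. Sigma 12 (2024).

\bibitem{MS} Y. Mishura and G. Shevchenko, \emph{The rate of convergence of Euler approximations for solutions of stochastic differential equations driven by fractional Brownian motion}, arXiv:0705.1773.

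\bibitem{NN} A. Neuenkirch and I. Nourdin, \emph{Exact rate of convergence of some approximation schemes associated to SDEs driven by a fractional Brownian motion}, J. Theoret. Probab. 20 (2007).

\bibitem{NR} D. Nualart and A. R\u{a}\c{s}canu, \emph{Differential equations driven by fractional Brownian motion}, Collect. Math. 53 (2002), 55--81.

\bibitem{RY} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{SKM} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives}, Gordon and Breach, 1993.

\bibitem{Siegel} J. W. Siegel, \emph{Optimal approximation of zonoids and uniform approximation by shallow neural networks}, arXiv:2307.15285.

\end{thebibliography}

\end{document}
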